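\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ml}{\mathscr{L}}
\newcommand{\md}{\mathscr{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nt}{\nu_{\mathrm{tree}}}
\newcommand{\nh}{\nu_{\mathrm{hub}}}

\title{The exact range of regularization for spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joseph and Yu proved that regularized spectral clustering is consistent under a stochastic block model when the squared signal and the regularization parameter $\tau$ both grow faster than the maximum expected degree times $\log n$. For clusters of comparable sizes, we replace this sufficient condition by a criterion that is sharp in its leading constant. It covers small and large $\tau$, and clusters whose densities are of different orders. The eigen gap has to exceed two explicit noise levels, one due to small isolated trees and one due to the bulk of the spectrum and to nodes of high degree. It follows that a good $\tau$ exists whenever any consistent estimator exists, with no condition on the minimum or the maximum degree. We give a data dependent rule that finds such a $\tau$. For clusters of arbitrary sizes, we give a sufficient condition that contains the theorem of Joseph and Yu.
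\end{abstract}

\section{Introduction}

Spectral clustering groups the nodes of a network using the leading eigenvectors of a graph Laplacian. On sparse networks it benefits from the regularization of Amini et al.\ \cite{amini}, which adds $\tau/n$ to each entry of the adjacency matrix. A variant is studied in \cite{cct,qr}. We ask which values of $\tau$ make the resulting algorithm, RSC-$\tau$, consistent.

Joseph and Yu \cite{jy} considered a stochastic block model (SBM) with $K$ clusters of sizes $n_k$, edge probability $p_k$ inside cluster $k$, and edge probability $q$ between clusters. Let $\gamma$ be the second smallest of the numbers $n_k(p_k-q)$. Let $d$ be the second smallest, and $d_1$ the largest, of the $K$ expected degrees. For clusters of comparable sizes, their main result (Theorem 5 and Corollary 6 of the arXiv version) gives consistency when
\[
\gamma^2\gg d_1\log n\qquad\text{and}\qquad \tau\gg d_1\log n .
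\]
Le, Levina and Vershynin \cite{llv} removed the logarithm for $\tau\asymp d_1$; see also \cite{gao}. Chen, Hu and Li \cite{chl} improved the bound of \cite{llv} on the deviation of the Laplacian to order $\sqrt{\tau+d_1}/\tau$. With the Davis-Kahan theorem, these bounds require $\gamma^2\gg d_1+\tau$, and they do not show when the algorithm fails. Sharp error rates for procedures that trim or reweight the adjacency matrix are given in \cite{zhang,zhou}, for edge probabilities of a common order. Weak recovery with the Bethe-Hessian is treated in \cite{sz,dm}.

This paper makes three contributions.

\begin{enumerate}[(a)]
\item For clusters of comparable sizes, we determine the largest noise eigenvalue of the regularized Laplacian to first order, whenever it is not negligible against the eigen gap. This yields a sharp criterion for consistency (Section \ref{sec:main}). In a sufficiently sparse model with two identical clusters, the criterion reads $d^2/\gamma^2-1<\tau<\gamma^2$.
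\item For clusters of arbitrary sizes, we give a sufficient condition that contains that of \cite{jy} and in which the noise term need not involve the maximum degree (Section \ref{sec:sizes}).
\item We give a data dependent choice of $\tau$ that, for comparable sizes, is consistent as soon as $\gamma^2/d\to\infty$ (Section \ref{sec:data}). When the edge probabilities tend to zero, no estimator is consistent without this condition.
\end{enumerate}

Some limiting cases of (a) have precedents. Dall'Amico, Couillet and Tremblay \cite{dct} arrived at the value $d^2/\gamma^2-1$, for bounded degrees, through a link with the Bethe-Hessian. Zhang and Rohe \cite{zr} identified small trees as a cause of failure without regularization. For $\tau\to\infty$ our noise level becomes the extreme adjacency eigenvalue of Alt, Ducatez and Knowles \cite{adk} and Tikhomirov and Youssef \cite{ty}. For $\tau\to0$ we meet the degree threshold $\frac12\log n$ of Hoffman, Kahle and Paquette \cite{hkp}.

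Our proof treats nodes of atypical degree separately, as in \cite{fo,llv}. Away from them we use the nonbacktracking bound of Benaych-Georges, Bordenave and Knowles \cite{bbk}. Near them we orient the edges so that each node has out-degree at most about one. The two bounds are joined by a slowly varying cutoff, as in the IMS localization formula \cite{cfks}, so that we pay their maximum instead of their sum.

The next subsection recalls the algorithm, and Section \ref{sec:sbm} the model. The results of Sections \ref{sec:main}--\ref{sec:data} are proved in the appendices.

\subsection{Regularized spectral clustering}

Let $A$ be the adjacency matrix of a simple graph on $n$ nodes, with degrees $\hat d_i$. For $\tau>0$ put $J=\one\one'/n$, $\hat s_i=\hat d_i+\tau$, and
\[
A_\tau=A+\tau J,\qquad D_\tau=\mathrm{diag}(\hat s_i),\qquad L_\tau=D_\tau^{-1/2}A_\tau D_\tau^{-1/2}.
\]
The eigenvalues of $L_\tau$ are $1=\lambda_{1,\tau}\ge\lambda_{2,\tau}\ge\cdots$. The RSC-$\tau$ algorithm has two steps.
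\begin{enumerate}[Step 1.]
\item Compute an $n\times K$ matrix $V_\tau$ of orthonormal eigenvectors for $\lambda_{1,\tau},\dots,\lambda_{K,\tau}$.
\item Partition the rows of $V_\tau$ into $K$ nonempty sets by $K$-means.
\end{enumerate}

\section{The Stochastic Block Model}\label{sec:sbm}

The number $K\ge2$ is fixed and known. All other parameters, including $\tau$, may depend on $n$. The clusters are $C_1,\dots,C_K$. The block matrix $B$ has diagonal entries $p_k\ge q$ and off-diagonal entries $q$. Put $P_{ij}=B_{kl}$ for $i\in C_k$, $j\in C_l$. The $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables. Define
\[
\gamma_k=n_k(p_k-q),\quad b=nq,\quad a_k=n_kp_k,\quad d_k=b+\gamma_k,\quad s_k=d_k+\tau .
\]
The $d_k$ are the row sums of $P$, and $d_k-b\le a_k\le d_k$. We order the clusters so that $\gamma_1\ge\dots\ge\gamma_K$, write
\[
\gamma=\gamma_{K-1},\qquad d=d_{K-1},
\]
and assume $\gamma>0$. The model is \emph{balanced} if $n_k\asymp n$ for all $k$. In that case $np_k\asymp d_k$.

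\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\tau^2=x'D_\tau x$. Note that $\|x\|^2\le\|x\|_\tau^2/\tau$. For $i\in C_k$ we put $d_{(i)}=d_k$ and $s_{(i)}=s_k$. A \emph{block vector} is a vector that is constant on each cluster, and $\Pi$ is the orthogonal projection onto the block vectors. The symbols $\lesssim,\gtrsim,\asymp,c,C$ involve positive constants free of $n$. ``W.h.p.'' means with probability tending to one.

\subsection{The population eigen gap}

Let $P_\tau=P+\tau J$, $\md_\tau=\mathrm{diag}(s_{(i)})$ and $\ml_\tau=\md_\tau^{-1/2}P_\tau\md_\tau^{-1/2}$. For a block vector with values $x_1,\dots,x_K$ and mean $\bar x$,
\begin{equation}\label{eq:forms}
x'P_\tau x=\sum_kn_k\gamma_kx_k^2+(b+\tau)n\bar x^2,\qquad x'\md_\tau x=\sum_kn_ks_kx_k^2 .
\end{equation}
Thus $\ml_\tau$ has $K$ nonzero eigenvalues $1=\mu_{1,\tau}\ge\dots\ge\mu_{K,\tau}>0$, whose eigenvectors span the block vectors. The eigen gap $\mu=\mu_{K,\tau}$ is the minimum ratio of the two forms in \eqref{eq:forms}. Let $z$ be the minimum of $x'Px$ over unit block vectors with $\bar x=0$.

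\begin{lem}\label{lem:gap}
We have $\tau\mu\le z\le\min\{d_1,2\min_kn_k\}$. If $\tau>d_1$, then $\mu\ge z(1-d_1/\tau)/(\tau+d_1)$. In a balanced model, $\mu\asymp\gamma/(d+\tau)$ uniformly in $\tau$, and $z\asymp\gamma$.
\end{lem}

\begin{proof}
The bounds $\tau\mu\le z\le d_1$ follow from \eqref{eq:forms}. The vector $x=\one_{C_k}/n_k-\one_{C_l}/n_l$ has $x'Px\le2$ and $\|x\|^2\ge1/n_k$, so $z\le 2n_k$. Next let $x$ be a block vector, $y=x-\bar x\one$ and $\eta=d_1/\tau<1$. Then
\[
\sum_kn_k\gamma_kx_k^2\ge(1-\eta)z\|y\|^2-(\eta^{-1}-1)d_1n\bar x^2 .
\]
Hence $x'P_\tau x\ge(1-\eta)z\|x\|^2$, which gives the second claim.

A vector with mean zero supported on $C_{K-1}\cup C_K$ shows that $\mu\le\theta:=\gamma/(d+\tau)$. Conversely, $s_k\le\gamma_k/\theta$ for $k<K$, and balance gives $x_K^2\lesssim\bar x^2+\sum_{k<K}x_k^2$. Since $s_K=\gamma_K+b+\tau$, we get $x'\md_\tau x\lesssim x'P_\tau x/\theta$. Letting $\tau\to\infty$ gives $z\asymp\gamma$.
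\end{proof}

\subsection{Cluster recovery by $K$-means}

As in \cite{jy}, the error of a partition $T=\{T_1,\dots,T_K\}$ is
\[
\hat f(T)=\min_\pi\max_k|C_k\triangle T_{\pi(k)}|/n_k ,
\]
where $\pi$ ranges over permutations. Following \cite{lr}, we allow $K$-means to be solved approximately. A partition is \emph{$\rho$-approximate} if its $K$-means objective is at most $\rho$ times the minimum.

\begin{definition}\label{def:cons}
RSC-$\tau$ is \emph{consistent} if, for every fixed $\rho\ge1$, the largest error of a $\rho$-approximate partition tends to $0$ in probability.
\end{definition}

This implies consistency in the sense of \cite{jy}. It is also equivalent to the convergence of eigenvectors that their proof establishes.

\begin{lem}\label{lem:km}
RSC-$\tau$ is consistent if and only if $\|V_\tau V_\tau'-\Pi\|_F\to0$ in probability.
\end{lem}

\begin{proof}
Let $\Pi_T$ project onto the vectors that are constant on the parts of $T$. The objective of $T$ is $\|(I-\Pi_T)V_\tau\|_F^2=\frac12\|\Pi_T-V_\tau V_\tau'\|_F^2\le K$. So a $\rho$-approximate $T$ has
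\[
\|\Pi_T-\Pi\|_F\le(1+\sqrt\rho)\|V_\tau V_\tau'-\Pi\|_F .
\]
With $n_{kl}=|C_k\cap T_l|$,
\[
\delta:=\tfrac12\|\Pi_T-\Pi\|_F^2=K-\sum_{k,l}\frac{n_{kl}^2}{n_k|T_l|}.
\]
Each row and column of the last array sums to at most $1$, and hence to at least $1-\delta$. Let $\delta<1/2$. Row $k$ gives an $l=\pi(k)$ with $n_{kl}\ge(1-\delta)|T_l|$, and $\pi$ is a permutation. Column $l$ then gives $n_{kl}\ge(1-2\delta)n_k$. Thus $\hat f(T)\le4\delta$, which proves sufficiency.

The same formula shows that $\hat f(T)\to0$ forces $\delta\to0$. Suppose that the exact minimizer has vanishing error. On the event $\|V_\tau V_\tau'-\Pi\|_F\ge c$, apart from probability $o(1)$, the minimum objective is then at least $c^2/4$. In that case every partition is $4K/c^2$-approximate. Consistency therefore requires this event to have vanishing probability.
\end{proof}

\section{The range of useful regularization}\label{sec:main}

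In this section the model is balanced and $d_K+\tau\to\infty$. The latter holds whenever $\tau\to\infty$, however slowly. We define two deterministic noise levels.

The first comes from small components. For $h>0$ let $m(h)=\lfloor h/d_K\rfloor-1$, and put
\[
\nt(h)=\Big[(1+\tau)\Big(1+\frac{\tau}{m(h)}\Big)\Big]^{-1/2}\quad\text{if $\tau<d_K$ and $m(h)\ge1$}.
\]
Otherwise put $\nt(h)=0$. This is the eigenvalue produced by an isolated star with $m(h)$ leaves.

The second comes from the bulk and from nodes of high degree. Let $\beta=\max_k2\sqrt{d_k}/s_k$. For $\lambda\ge\beta$ define
\begin{equation}\label{eq:g}
g_k(\lambda)=\frac{2}{\lambda s_k+\sqrt{\lambda^2s_k^2-4d_k}},\quad\text{the least solution of}\quad \frac1g+d_kg=\lambda s_k .
\end{equation}
It decreases in $\lambda$ and lies between $1/(\lambda s_k)$ and $2/(\lambda s_k)$. Let
\[
\phi(x;m)=\sup_{t\ge0}\{tx-m(e^t-1)\},
\]
which equals $x\log(x/m)-x+m$ for $x>m$ and $0$ otherwise. Up to lower order terms, the set
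\[
\Omega=\Big\{x\in[0,\infty)^K:\ \min_k\sum_l\phi(x_l;n_lB_{kl})\le\log n\Big\}
\]
describes how many neighbours a single node can have in the $K$ clusters. Put
\begin{equation}\label{eq:hub}
\nh=\min\Big\{\lambda\ge\beta:\ \sum_lx_l\big(g_l(\lambda)-\lambda\big)_+\le\lambda\tau\ \text{ for all }x\in\Omega\Big\}.
\end{equation}
Finally, for $\epsilon\in(0,1)$, let
\[
\nu^\pm_\epsilon=\max\{\nt((1\pm\epsilon)\log n),\ \nh\}.
\]
The two versions are needed because $m(h)$ jumps when $h/d_K$ crosses an integer.

\begin{theorem}\label{thm:noise}
Let the model be balanced, with $d_K+\tau\to\infty$ and $\gamma^2/d\to\infty$. Fix $\epsilon,\delta\in(0,1)$.
\begin{enumerate}[i)]
\item W.h.p.\ $\lambda_{K+1,\tau}\le(1+\delta)\max\{\nu_\epsilon^+,\delta\mu\}$.
\item If $\max_kp_k\to0$ and $\nu_\epsilon^-\ge\delta\mu$, then w.h.p.\ $\lambda_{K+1,\tau}\ge(1-\delta)\nu_\epsilon^-$.
\end{enumerate}
\end{theorem}

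The Davis-Kahan theorem would ask for the ratio of gap to noise to diverge. Our main result shows that the ratio only has to exceed one.

\begin{theorem}\label{thm:main}
Let the model be balanced, with $d_K+\tau\to\infty$. Fix $\epsilon\in(0,1)$.
\begin{enumerate}[i)]
\item If $\gamma^2/d\to\infty$ and $\mu\ge(1+\epsilon)\nu_\epsilon^+$, then RSC-$\tau$ is consistent.
\item If $\max_kp_k\to0$, $\gamma^2/d\to\infty$ and $\mu\le(1-\epsilon)\nu_\epsilon^-$, then RSC-$\tau$ is not consistent. In fact $\|V_\tau'u\|\to0$ in probability, where $u$ is a unit eigenvector of $\ml_\tau$ for $\mu$.
\item If $\max_kp_k\to0$ and $\gamma^2/d\not\to\infty$, then no estimator has error tending to $0$ in probability uniformly over the partitions with sizes $n_1,\dots,n_K$.
\end{enumerate}
\end{theorem}

Part iii) is a standard testing bound of the kind used in \cite{zz}, included to complete the picture.

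The criterion simplifies in the main regimes. Let $\Delta>d_1$ solve $\phi(\Delta;d_1)=\log n$; this is the first order size of the largest observed degree. We say that \emph{the criterion is $X>Y$} if RSC-$\tau$ is consistent when $\liminf X/Y>1$ and is not consistent when $\limsup X/Y<1$.

\begin{cor}\label{cor:regimes}
Let the model be balanced, with $d_K+\tau\to\infty$, $\gamma^2/d\to\infty$ and $\max_kp_k\to0$.
\begin{enumerate}[i)]
\item If $d^2/\gamma^2\ll\tau\ll\gamma^2$, then RSC-$\tau$ is consistent.
\item If $\tau\gg d_1+\log n$, the criterion is $z>\Lambda$, where
\[
\Lambda=\begin{cases}2\sqrt{d_1},&\text{if }\Delta\le2d_1,\\ \Delta/\sqrt{\Delta-d_1},&\text{if }\Delta>2d_1.\end{cases}
\]
\item If $d_1\ll\gamma^2$ and $\tau\ge d_K$, the criterion is $z^2(1/\tau+1/\Delta)>1$.
\item Let $\tau<d_K$. If $d_K^2\ll\log n$, the criterion is $\mu^2(1+\tau)>1$. If $\liminf d_K/\log n>1/2$, then RSC-$\tau$ is consistent.
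\end{enumerate}
\end{cor}

\textbf{Remark.} Regime ii) includes all the values of $\tau$ allowed in \cite{jy}. It replaces their condition $z\gg\sqrt{d_1\log n}$ by the exact threshold.

Regime i) always contains $\tau=d$. For example, take three equal clusters with $np_1=\sqrt n$, $np_2=\log\log n$ and $np_3=nq=1$. The bounds of \cite{jy,llv,chl} give consistency for no $\tau$, and by ii) the choice of \cite{jy} does fail. Yet every $1\ll\tau\ll(\log\log n)^2$ succeeds.

For two identical clusters, $z=\gamma$ and $\mu=\gamma/(d+\tau)$. If also $d^2\ll\log n/\log\log n$, then $\Delta\gg\gamma^2$. Parts iii) and iv) then give the criteria $\gamma^2>\tau$ for $\tau\ge d$, and $1+\tau>d^2/\gamma^2$ for $\tau<d$.

\section{SBM with clusters of arbitrary sizes}\label{sec:sizes}

We now drop the assumption of balance. Define
\[
\varepsilon_\tau=\min\Big\{\frac1{\sqrt\tau},\ \frac{\sqrt{d_1+\log n}}{\tau}\Big\}.
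\]

\begin{theorem}\label{thm:sizes}
If $\mu_{K,\tau}/\varepsilon_\tau\to\infty$, then RSC-$\tau$ is consistent.
\end{theorem}

This contains the consistency statement in Theorem 5 of \cite{jy}. By Lemma \ref{lem:gap}, their quantity $\delta_n$ equals $20\sqrt{d_1\log n}/z$. They assume $\delta_n\to0$, which forces $d_1\gg\log n$, and their $\tau$ satisfies $\tau\gg d_1$. Under these assumptions $\mu_{K,\tau}/\varepsilon_\tau\gtrsim z/\sqrt{d_1}\gg\sqrt{\log n}$.

\section{Data dependent choice of $\tau$}\label{sec:data}

The \textit{DKest} rule of \cite{jy} minimizes an estimate of the ratio of noise to eigen gap, and is supported there by experiments. We keep this idea, using $\tau^{-1/2}$ for the noise and $\lambda_{K,\tau}$ for the gap. Let $\mathcal G$ be the set of powers of two in $[1,4n]$, and choose
\[
\hat\tau\in\arg\max_{\tau\in\mathcal G}\ \sqrt\tau\,\lambda_{K,\tau}.
\]
This takes $O(\log n)$ eigenvalue computations and no model fitting.

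\begin{theorem}\label{thm:data}
If $S_n:=\max_{\tau\in\mathcal G}\sqrt\tau\,\mu_{K,\tau}\to\infty$, then RSC-$\hat\tau$ is consistent. This holds for arbitrary sizes if $z^2/d_1\to\infty$, and for balanced models if $\gamma^2/d\to\infty$.
\end{theorem}

By Theorem \ref{thm:main} iii), in a balanced model with $\max_kp_k\to0$, RSC-$\hat\tau$ is consistent whenever any estimator is.

\section{Discussion}

Regularization can fail in two ways. If $\tau$ is too small, small trees displace an informative eigenvector. If it is too large, nodes of high degree or the bulk of a dense cluster do so. Theorem \ref{thm:main} locates both transitions.

The sharp results have some limits. They assume balance and $d_K+\tau\to\infty$, and they do not describe the critical windows. Inconsistency is meant in the sense of Definition \ref{def:cons}: an informative eigenvector is lost. We do not rule out that the exact $K$-means minimizer recovers the clusters from the remaining eigenvectors in some models.

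\appendix

\section{Bounds on quadratic forms}

It suffices to prove each limit along a further subsequence of any given subsequence, so we pass to subsequences freely.

Divide the pairs of distinct nodes into \emph{layers}. Layer $k\ge1$ consists of the pairs inside $C_k$, and its node set is $C_k$. Layer $0$ consists of the remaining pairs, its node set is the whole graph, and we put $a_0=b$. If layer $\ell$ has $N$ nodes, its edge probability is $a_\ell/N$. Let $H^\ell$ be the restriction of $H=A-\E A$ to layer $\ell$, and let $f_i^\ell$ be the degree of $i$ in that layer. As $P-\E A$ is diagonal and nonnegative,
\begin{equation}\label{eq:AHP}
y'Ay\le y'Hy+y'Py .
\end{equation}

We use two results of \cite{bbk}. Let $X$ be a real symmetric $N\times N$ matrix with zero diagonal. Its nonbacktracking matrix $\mathcal B_X$ has entries $(\mathcal B_X)_{(i,j),(k,l)}=X_{kl}1_{j=k}1_{i\ne l}$.
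\begin{itemize}
\item (Theorem 2.5, with $\kappa=1$.) Suppose the upper entries of $X$ are independent and centered, $\E X_{ij}^2\le1/N$, and $|X_{ij}|\le1/t$ with $2\le t\le N^{1/13}$. Then the spectral radius of $\mathcal B_X$ is at least $1+\eta$ with probability at most $CN^{3-ct\log(1+\eta)}$.
\item (Lemma 4.1.) A number $r>\max|X_{ij}|$ is an eigenvalue of $\mathcal B_X$ if and only if $M(r)$ is singular, where
\[
M(r)_{ii}=1+\sum_j\frac{X_{ij}^2}{r^2-X_{ij}^2},\qquad M(r)_{ij}=-\frac{rX_{ij}}{r^2-X_{ij}^2}\quad(i\neq j).
\]
\end{itemize}
The next lemma adapts Proposition 4.2 of \cite{bbk}. A similar inequality is used in \cite{adk}.

\begin{lem}\label{lem:nb}
Fix $\eta>0$ and a layer $\ell$ with $N\to\infty$ nodes. Let $\sigma\to\infty$ be deterministic, with $\sigma^2\ge a_\ell$. W.h.p., for all $r\ge(1+\eta)\sigma$ and all $y$,
\[
|y'H^\ell y|\le\sum_iy_i^2\Big(r+\frac{\max\{f_i^\ell,a_\ell\}}{r-1}\Big),
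\]
where the sum is over the nodes of the layer.
\end{lem}

\begin{proof}
Let $X=\pm H^\ell$. Apply the first result to $X/\sigma$, with $t=\min\{\sigma,N^{1/13}\}$. W.h.p.\ $M(r)$ is nonsingular for all $r\ge(1+\eta)\sigma$. It tends to $I$ as $r\to\infty$, so it is positive definite on this range.

Put $R_i=\sum_jX_{ij}^2$. The diagonal entries of $rM(r)$ are at most $r+rR_i/(r^2-1)$. Its other entries differ from $-X_{ij}$ by at most $X_{ij}^2/(r^2-1)$. Hence $y'Xy\le\sum_iy_i^2(r+R_i/(r-1))$. Finally, with $p=a_\ell/N$, we have $R_i\le(1-2p)f_i^\ell+pa_\ell\le\max\{f_i^\ell,a_\ell\}$.
\end{proof}

Next consider a graph on $N$ nodes with independent edges, whose pairs fall into at most $K+1$ classes. Suppose the edge probabilities in class $\ell$ are $O(\omega_\ell/N)$, where $\min_\ell\omega_\ell\to\infty$. Call a random set $F$ of its edges \emph{thin} if, for each $\ell$ and each fixed $C$, its expected number of edges in class $\ell$ is $O(N\omega_\ell^{-C})$.

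\begin{lem}\label{lem:orient}
Let $F$ be thin and fix $\eta\in(0,1]$. W.h.p.\ there are $\theta_{ij}\ge0$, vanishing off $F$, such that $\theta_{ij}+\theta_{ji}=1$ for $\{i,j\}\in F$ and $o_i:=\sum_j\theta_{ij}\le1+\eta$ for all $i$. Consequently, for all $x$ and all positive weights $h_i$,
\begin{equation}\label{eq:orient}
2\sum_{\{i,j\}\in F}|x_ix_j|\le\sum_ix_i^2\Big(\frac{o_i}{h_i}+\sum_j\theta_{ji}h_j\Big).
\end{equation}
\end{lem}

\begin{proof}
By Markov's inequality, w.h.p.\ $F$ has at most $N\omega_\ell^{-4/\eta}$ edges in class $\ell$, for each $\ell$. By the max-flow min-cut theorem, $\theta$ exists if every subset of $F$ with $v$ endpoints has at most $(1+\eta)v$ edges. (This is the fractional form of Hakimi's criterion \cite{hakimi}.)

If this fails, some $v$ nodes span $\lfloor(1+\eta)v\rfloor+1\le3v$ edges, of which $e_\ell\le N\omega_\ell^{-4/\eta}$ lie in class $\ell$. In particular $v\le\sum_\ell N\omega_\ell^{-4/\eta}=o(N)$, and $\omega_\ell\le(N/e_\ell)^{\eta/4}$. There are at most $(CN/v)^v$ ways to choose the nodes, the numbers $e_\ell$, and the set of endpoints of each class. Class $\ell$ has at most $2e_\ell$ endpoints. So the expected number of choices for its edges is at most
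\[
\binom{2e_\ell^2}{e_\ell}\Big(\frac{C\omega_\ell}N\Big)^{e_\ell}\le\Big(\frac{Ce_\ell\omega_\ell}{N}\Big)^{e_\ell}\le\big(C(v/N)^{1-\eta/4}\big)^{e_\ell}.
\]
Since $(1+\eta)(1-\eta/4)\ge1+\eta/2$, the total is at most $\sum_{v\ge1}(C(v/N)^{\eta/2})^v=o(1)$, the sum being over the above range of $v$.

For \eqref{eq:orient}, multiply $2|x_ix_j|\le x_i^2/h_i+h_ix_j^2$ by $\theta_{ij}$ and sum over ordered pairs.
\end{proof}

\begin{lem}\label{lem:crude}
Let $\min_kn_k\to\infty$ and $\tau_0\to\infty$. W.h.p., for all $\tau\ge\tau_0$,
\[
\|D_\tau^{-1/2}(A-P)D_\tau^{-1/2}\|\le C\varepsilon_\tau .
\]
\end{lem}

\begin{proof}
W.h.p.\ all degrees are $O(d_1+\log n)$. Lemma \ref{lem:nb} with $\sigma^2=d_1+\log n$ and $r=2\sigma$ then gives $\|A-P\|\lesssim\sigma$. This yields the second term in $\varepsilon_\tau$.

For the first term, since $\|P-\E A\|\le1$, it suffices to show $|x'H^\ell x|\lesssim\|x\|_\tau^2/\sqrt\tau$ for each layer. Write $a=a_\ell$, and apply Lemma \ref{lem:nb} with $\sigma^2=\max\{a,\tau_0\}$ and $\eta=1$. If $\tau\ge a$, the choice $r=2\sqrt\tau$ makes the coefficient of $x_i^2$ at most $3\hat s_i/\sqrt\tau$.

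Now let $\tau_0\le\tau<a$. Let $U$ be the set of nodes of the layer with $\hat d_i<a/2$. All nodes of the layer have $\E\hat d_i\ge a-1$, so $\E|U|\le Ne^{-ca}$. We bound three parts of $H^\ell$.
\begin{itemize}
\item On pairs avoiding $U$, the choice $r=2\sqrt a$ gives coefficients at most $7\hat d_i/\sqrt a\le7\hat s_i/\sqrt\tau$.
\item The edges of the layer that meet $U$ number at most $a|U|$, so they are thin with $\omega=a$. Then \eqref{eq:orient} with $h_i=\tau^{-1/2}$ gives coefficients at most $2\hat s_i/\sqrt\tau$.
\item The restriction of $\E A$ to the pairs of the layer that meet $U$ has Frobenius norm at most $a\sqrt{2|U|/N}$, which is at most $1$ w.h.p.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem \ref{thm:noise}}

The number $\lambda=\tau^{-1/2}$ is at least $\beta$, and $g=\lambda$ solves the equation in \eqref{eq:g}. Hence $g_k(\lambda)\le\lambda$ for all $k$. The number $\lambda=2s_K^{-1/2}$ also satisfies $\lambda\ge\beta$ and $g_k(\lambda)\le\lambda$. Therefore
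\begin{equation}\label{eq:hubbd}
\nh\le\min\{\tau^{-1/2},\,2s_K^{-1/2}\}.
\end{equation}
By Lemma \ref{lem:gap}, $\mu\gtrsim\gamma/(\gamma+s_K)$, so
\begin{equation}\label{eq:musK}
\mu s_K\gtrsim\min\{\gamma,s_K\}\to\infty .
\end{equation}
We may assume that one of two regimes holds.
\begin{itemize}
\item \emph{Small $\tau$:} $\tau=o(\gamma^2)$. Then $s_K=o(\gamma^2)$, so \eqref{eq:musK} gives $s_K^{-1/2}=o(\mu)$. In particular $\nh=o(\mu)$.
\item \emph{Large $\tau$:} $\tau\gtrsim\gamma^2$. Then $d=o(\tau)$, $\tau\mu\asymp\gamma$ and $\nt=0$.
\end{itemize}
For part i) we bound $x'A_\tau x$ over the vectors with $\|x\|_\tau=1$ in a subspace of codimension at most $K$. By the Courant-Fischer theorem this bounds $\lambda_{K+1,\tau}$. Throughout, $\eta>0$ is a small constant.

\subsection{Upper bound for small $\tau$}

If $\tau\gtrsim d_K$, Lemma \ref{lem:crude} gives $\lambda_{K+1,\tau}\lesssim s_K^{-1/2}=o(\mu)$, since $P_\tau$ has rank $K$. So assume $\tau=o(d_K)$. Then $d_K\to\infty$. Put
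\[
U=\{i:\hat d_i\le\eta d_{(i)}\},\qquad M=\lfloor(1+\epsilon)\log n/d_K\rfloor,\qquad m=M-1,
\]
and write $\nt=\nt((1+\epsilon)\log n)$.

\emph{The structure of $U$.} Consider a set of at most $M+2$ nodes, and condition on the edges inside it. The numbers of edges leaving the set from its nodes are independent. By Chernoff's bound, a given subset $S$ lies in $U$ with probability at most $\prod_{i\in S}e^{-(1-\kappa)d_{(i)}}$, where $\kappa\to0$ as $\eta\to0$. Also $P_{ij}\le Cd_{(i)}/n$ for all $i,j$, and there are at most $4^j$ shapes of rooted trees on $j$ nodes.

Charge each edge of a tree to its endpoint farther from the root. The expected number of trees on $M+1$ nodes inside $U$, and of stars with $M+1$ leaves in $U$, is then at most
\[
ne^{-(1-2\kappa)(M+1)d_K}\le n^{1-(1-2\kappa)(1+\epsilon)}\to0 .
\]
The expected number of cycles of length at most $M$ in $U$ is at most $\sum_{j\ge3}e^{-(1-2\kappa)jd_K}\to0$. So w.h.p.\ $U$ induces a forest whose trees have at most $M$ nodes, and no node has more than $M$ neighbours in $U$. Since $\E|U\cap C_k|\le ne^{-d_k/2}$, the set $F$ of edges meeting $U$ is thin. Here the classes are the layers, with $\omega_k=d_k$ and $\omega_0=d_K$.

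\emph{Reduction to $F$.} Let $y$ be the restriction of $x$ to $U^c$. We work on the subspace where $\Pi y=0$. There $y'Py=0$, and w.h.p.
\[
\tau x'Jx=\frac\tau n\Big(\sum_{i\in U}x_i\Big)^2\le\frac{|U|}n\le d_K^{-1/2}.
\]
Apply Lemma \ref{lem:nb} with $r=2\sigma$, taking $\sigma^2=d_k$ in layer $k$ and $\sigma^2=d_K$ in layer $0$. Since $\hat d_i>\eta d_{(i)}$ off $U$, we get $y'Hy=O(d_K^{-1/2})$. By \eqref{eq:AHP},
\[
x'A_\tau x\le2\sum_F|x_ix_j|+O(d_K^{-1/2}).
\]
As $d_K^{-1/2}=o(\mu)$, it suffices to show that $2\sum_F|x_ix_j|\le(1+2\eta)\nt+O(d_K^{-1/2})$.

\emph{Case $M\ge\sqrt{(1+\tau)d_K}$.} Here $m\to\infty$ and $\tau/m\to0$, so $\nt\sim h:=(1+\tau)^{-1/2}$. Use \eqref{eq:orient} with all weights equal to $h$. Since $\sum_j\theta_{ji}\le\hat d_i-o_i$, the coefficient of $x_i^2$ is at most $h(\hat d_i+\tau o_i)\le(1+\eta)h\hat s_i$, as required.

\emph{Case $M<\sqrt{(1+\tau)d_K}$.} Here $M=o(d_K)$. Take a tree of the forest with $e$ edges, $1\le e\le m$. For an edge $\{i,j\}$, let $t_{ij}$ be the number of nodes on the side of $j$. Then $\sum_jt_{ij}=e$, $t_{ij}+t_{ji}=e+1$ and $t_{ij}t_{ji}\ge e$. Summing over the tree,
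\begin{align*}
\sum_i\hat s_ix_i^2&\ge\sum_{\{i,j\}}\Big[\Big(1+\frac{\tau t_{ij}}e\Big)x_i^2+\Big(1+\frac{\tau t_{ji}}e\Big)x_j^2\Big]\\
&\ge2\sqrt{(1+\tau)(1+\tau/e)}\sum_{\{i,j\}}|x_ix_j| .
\end{align*}
So the edges inside $U$ contribute at most $\nt$. For the edges with $i\in U$ and $j\notin U$, we have $\hat s_i\ge1+\tau$ and $\hat s_j\ge\eta d_K$. The Cauchy-Schwarz inequality gives
\[
\sum\theta_{ji}|x_ix_j|\le\Big(\frac2{\eta d_K}\Big)^{1/2},\qquad
\sum\theta_{ij}|x_ix_j|\le\Big(\frac2{1+\tau}\cdot\frac M{\eta d_K}\Big)^{1/2}.
\]
The last bound is $O(d_K^{-1/2})$ if $M\le1$. If $M\ge2$, its squared ratio to $\nt$ is at most $2(M+2\tau)/(\eta d_K)\to0$. This completes the proof for small $\tau$.

\subsection{Upper bound for large $\tau$}

Put
\[
\lambda_0=\max\{\nh,\delta\mu\},\quad\lambda=(1+\eta)\lambda_0,\quad\zeta=\lambda\tau,\quad\omega_0=\zeta^2,\quad\omega_k=\zeta^2+d_k .
\]
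In this subsection $C$ does not depend on $\eta$, while $c$ and other implied constants may. We show that w.h.p.\ $\lambda_{K+1,\tau}\le(1+C\sqrt\eta)\lambda$, which suffices.

We have $\zeta\gtrsim\gamma$ and $\lambda\ge\beta$. Also $\lambda^2\tau\le C$, by \eqref{eq:hubbd} and $\mu^2\tau\asymp\gamma^2/\tau$. Hence, for $k\ge1$,
\begin{equation}\label{eq:scales}
\zeta\to\infty,\qquad b\le d=o(\zeta^2),\qquad\omega_k\le Cs_k,\qquad\sqrt{\omega_k}\le2\lambda s_k .
\end{equation}

We distinguish case A, where $\lambda^2\tau\ge1$, from case B, where $\lambda^2\tau<1$. In case B,
\[
g_{K-1}(\lambda_0)-\lambda_0\ge\frac1{\lambda_0(d+\tau)}-\frac{(1+\eta)^{-2}}{\lambda_0\tau}\ge\frac c{\lambda_0\tau}.
\]
As $a_{K-1}\ge\gamma\ge1$, the set $\Omega$ contains the vector with entry $\log n/\log\log n$ in position $K-1$ and zeros elsewhere. So \eqref{eq:hub} gives
\begin{equation}\label{eq:caseB}
\zeta^2\gtrsim\log n/\log\log n\qquad\text{in case B}.
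\end{equation}

\emph{Step 1: typical nodes.} Call $i\in C_k$ \emph{typical} if
\[
|f_i^k-a_k|\le\eta\omega_k\qquad\text{and}\qquad f_i^0\le\eta\zeta\sqrt{\omega_k}.
\]
Let $U$ be the set of the other nodes. Bernstein's inequality gives
\begin{equation}\label{eq:atyp}
\PP(i\in U)\le e^{-c\zeta\sqrt{\omega_k}} .
\end{equation}
A bound of this form still holds if the two tolerances are halved and $o(\zeta^2)$ given pairs at $i$ are ignored. By \eqref{eq:scales}, typical nodes have $\hat s_i\ge(1-C\eta)s_k$.

Apply Lemma \ref{lem:nb} to layer $k$ with $\sigma^2=d_k+\eta\omega_k$ and $r=(1+\eta)\sigma$. A typical node gets a coefficient at most $(2+\eta)\sigma\le(1+C\sqrt\eta)\lambda s_k$, because $2\sqrt{d_k}\le\lambda s_k$. In layer $0$ take $\sigma^2=\eta\zeta^2$ and $r=2\sigma$. The coefficient is then at most $3\sqrt{\eta\omega_k}\le6\sqrt\eta\,\lambda s_k$. Thus w.h.p.
\begin{equation}\label{eq:outer}
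y'Hy\le(1+C\sqrt\eta)\lambda\|y\|_\tau^2\qquad\text{for all $y$ vanishing on }U .
\end{equation}

\emph{Step 2: a neighbourhood of $U$.} Call a path \emph{admissible} if it starts at a node of $U$, say in $C_k$, and visits only clusters $l$ with $\omega_l\le\omega_k^2$. Let $\varrho_i\in[0,\infty]$ be the least length of an admissible path ending at $i$. Put $R=\lceil1/\eta\rceil$ and $\mathcal N=\{i:\varrho_i<R\}$. Let $F$ be the set of edges meeting $\mathcal N$.

An admissible path from $C_k$ has on average at most $\omega_k^2$ continuations at each step. Together with one more edge at its last node, it uses at most two pairs at its first node. By \eqref{eq:atyp}, the expected number of nodes in $\mathcal N\cap C_l$, and of edges meeting this set, is therefore at most
\[
\sum_{k:\ \omega_k^2\ge\omega_l}2Rn\,\omega_k^{2R}e^{-c\sqrt{\omega_k}}=O(n\omega_l^{-t})\qquad\text{for every fixed }t .
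\]
So $F$ is thin. Moreover w.h.p.\ $\sum_lp_l|\mathcal N\cap C_l|\le1$, so the restriction of $P$ to $\mathcal N\times\mathcal N$ has norm at most $1$.

\emph{Step 3: the edges of $F$.} We claim that w.h.p.
\begin{equation}\label{eq:inner}
2\sum_F|w_iw_j|\le(1+C\eta)\lambda\|w\|_\tau^2\qquad\text{for all }w .
\end{equation}
In case A, take $h_i=1/\zeta\le\lambda$ in \eqref{eq:orient}. The coefficients are at most $(1+\eta)\zeta+\lambda\hat d_i\le(1+\eta)\lambda\hat s_i$.

In case B, take $h_i=g_k:=g_k(\lambda)$ for typical $i\in C_k$, and $h_i=1/(\eta\zeta)$ for $i\in U$. By the remark after \eqref{eq:atyp}, and by \eqref{eq:caseB}, the probability that some node has $\lceil\zeta\rceil$ neighbours in $U$ is at most
\[
n\Big(\sum_{l\ge1}\omega_le^{-c\zeta\sqrt{\omega_l}}\Big)^{\lceil\zeta\rceil}\le ne^{-c\zeta^3}\to0 .
\]
So neighbours in $U$ add at most $1/\eta=o(\lambda\tau)$ to any coefficient in \eqref{eq:orient}. For typical $i\in C_k$, the rest of the coefficient is at most
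\[
\frac{1+\eta}{g_k}+(d_k+\eta\omega_k)g_k+\eta\zeta\sqrt{\omega_k}\cdot\frac2\zeta\le(1+13\eta)\lambda s_k ,
\]
by \eqref{eq:g} and \eqref{eq:scales}.

To treat $i\in U$, let $X_l$ be the number of neighbours in $C_l$ of a given node of $C_k$. The variables $\phi(X_l;n_lB_{kl})$ are independent. By Chernoff's bound, each exceeds $t$ with probability at most $e^{-t}$. So w.h.p.\ their sum is at most $(1+\eta)\log n$ at every node. By convexity, $X/(1+\eta)\in\Omega$. Then \eqref{eq:hub} at $\lambda_0$ gives $\sum_lX_l(g_l-\lambda)_+\le\lambda\tau$. Hence for $i\in U$ the rest of the coefficient is at most
\[
2\eta\zeta+\sum_lX_lg_l\le(1+2\eta)\lambda\hat s_i .
\]
This proves \eqref{eq:inner}.

\emph{Step 4: joining the bounds.} Let $\Pi x=0$ and $\|x\|_\tau=1$. Put
\[
\alpha_i=\frac\pi2\Big(1-\frac{\varrho_i}R\Big)_+,\qquad y_i=x_i\cos\alpha_i,\qquad w_i=x_i\sin\alpha_i .
\]
Then $\|y\|_\tau^2+\|w\|_\tau^2=1$ and
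\begin{equation}\label{eq:ims}
x'A_\tau x=y'Ay+w'Aw+2\sum_F\big(1-\cos(\alpha_i-\alpha_j)\big)x_ix_j .
\end{equation}
The vector $y$ vanishes on $U$, while $w$ and $x-y$ are supported on $\mathcal N$. Since $Px=0$, we have $y'Py=(x-y)'P(x-y)\le1/\tau=o(\lambda)$. By \eqref{eq:AHP}, \eqref{eq:outer} and \eqref{eq:inner}, the first two terms of \eqref{eq:ims} sum to at most $(1+C\sqrt\eta)\lambda$. By \eqref{eq:inner}, the edges with $|\alpha_i-\alpha_j|\le\pi/(2R)$ contribute at most $C\eta^2\lambda$ to the third.

It remains to treat the edges with $\alpha_i>\alpha_j+\pi/(2R)$. For such an edge, a shortest admissible path to $i$ cannot be extended to $j$. So $j$ is typical and lies in a cluster $l$, different from that of $i$, with $\omega_l>\zeta^4$. By \eqref{eq:scales},
\[
f_j^0\le C\eta\zeta\lambda\hat s_j\qquad\text{and}\qquad \hat s_j\ge s_l/2\ge\zeta\tau/4 .
\]
Summing over these edges, the Cauchy-Schwarz inequality gives
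\begin{align*}
\sum\theta_{ij}|x_ix_j|&\le(2/\tau)^{1/2}(C\eta\zeta\lambda)^{1/2}\le C\sqrt\eta\,\lambda,\\
\Big(\sum\theta_{ji}|x_ix_j|\Big)^2&\le\frac8{\zeta\tau}\sum_if_i^0x_i^2 .
\end{align*}
In case A the last expression is at most $8/(\zeta\tau)\le8\lambda^2/\zeta=o(\lambda^2)$. In case B we use that w.h.p.\ $\max_if_i^0\lesssim b+\log n=o(\zeta^3)$. The expression is then $o(\zeta^2/\tau^2)=o(\lambda^2)$. This completes the proof of part i).

\subsection{Lower bounds}

Since $J$ is positive semidefinite, it suffices to find a subspace of dimension $K+1$ on which $x'Ax\ge(1-\delta)\nu_\epsilon^-\|x\|_\tau^2$.

\emph{Stars.} Suppose $\nu_\epsilon^-=\nt((1-\epsilon)\log n)>0$. Then $\tau<d_K\le\log n$ and $d_K\to\infty$. Let $m=m((1-\epsilon)\log n)$ and $e=\min\{m,\lceil d_K^2\rceil\}$. The expected number of components that are stars with $e$ leaves inside $C_K$ is at least
\[
\frac{n_K}2\binom{n_K-1}{e}p_K^{e}\exp\{-(1+o(1))(e+1)d_K\}\ge n^{\epsilon/2},
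\]
because $e\log e=o(ed_K)$. Distinct components are disjoint. Two given disjoint stars are both components with probability $(1-p_K)^{-(e+1)^2}=1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, w.h.p.\ there are $K+1$ such components. Each supports a vector with
\[
x'Ax/\|x\|_\tau^2=[(1+\tau)(1+\tau/e)]^{-1/2}.
\]
This is $(1-o(1))\nu_\epsilon^-$, since $\tau/e\le\tau/m+1/d_K$.

In the remaining cases $\nu_\epsilon^-=\nh\ge\delta\mu$. So $\tau$ is large and $\tau\nh\gtrsim\gamma$.

\emph{Bulk.} Suppose $\nh\le(1+\eta)^2\beta$, and let $k$ attain $\beta$. Then $2\sqrt{d_k}\ge\beta\tau\gtrsim\gamma$, so $a_k\sim d_k\to\infty$. We use the semicircle law \cite{tvw}: if $p\to0$ and $Np\to\infty$, the empirical spectral distribution of the adjacency matrix of $G(N,p)$, divided by $\sqrt{Np}$, converges in probability to the semicircle law on $[-2,2]$.

So w.h.p.\ $x'Ax\ge(2-\eta)\sqrt{d_k}\|x\|^2$ on a space of dimension at least $cn$ of vectors supported on $C_k$. By Chebyshev's and Markov's inequalities, w.h.p.\ only $o(n)$ nodes of $C_k$ have $\hat s_i>(1+\eta)s_k$. Requiring $x$ to vanish on them leaves dimension $cn-o(n)$, and there $x'Ax\ge(1-2\eta)\beta\|x\|_\tau^2$.

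\emph{Hubs.} Suppose $\nh>(1+\eta)^2\beta$. We use test vectors that decay geometrically around a node of high degree, as in \cite{adk}. Put
\[
\lambda=\nh/(1+\eta),\qquad\zeta=\lambda\tau,\qquad g_l=g_l(\lambda),\qquad S=\{l:g_l>\lambda\}.
\]
As before, $\zeta\to\infty$ and $b=o(\zeta^2)$. By \eqref{eq:hub} there are $k$ and $(\xi_l)_{l\in S}$ with
\begin{equation}\label{eq:viol}
\sum_{l\in S}\phi(\xi_l;m_l)\le\log n,\qquad\sum_{l\in S}\xi_l(g_l-\lambda)>\zeta,\qquad m_l=n_lB_{kl}.
\end{equation}
We may take $k\in S$, since replacing a $k\notin S$ by an element of $S$ decreases no $m_l$ with $l\in S$.

For $l\in S$ we have $4d_l/s_l\le\lambda^2s_l<2$. Hence $d_l<\tau$, and so
\[
d_l\le\zeta^2,\qquad\frac1{2\zeta}\le g_l\le\frac2\zeta,\qquad d_lg_l^2\le(\beta/\lambda)^2\le(1+\eta)^{-2}.
\]
By \eqref{eq:g},
\[
\sum_{l\in S}m_l(g_l-\lambda)\le d_k(g_k-\lambda)+2b/\zeta=\zeta-1/g_k+o(\zeta)\le\zeta/2+o(\zeta).
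\]
Comparing with \eqref{eq:viol}, some $l\in S$ has $\xi_l-m_l\gtrsim\zeta^2\ge m_l$. Thus $\zeta^2\lesssim\phi(\xi_l;m_l)\le\log n$. It follows that $d_l$ and $\xi_l$ are $O(\log n)$ for all $l\in S$.

Put $X_l=\lfloor\max\{(1-\eta)\xi_l,m_l\}\rfloor$. By convexity and \eqref{eq:viol},
\begin{equation}\label{eq:X}
\sum_{l\in S}\phi(X_l;m_l)\le(1-\eta)\log n,\qquad\sum_{l\in S}X_l(g_l-\lambda)\ge(1-2\eta)\zeta .
\end{equation}
In particular $\sum_lX_l\gtrsim\zeta^2\to\infty$.

Fix $R$ with $(1+\eta)^{-2R}\le\eta/2$. We make $\lfloor n^{1-\eta/2}\rfloor$ successive trials. A node is \emph{touched} once it has been a root or an endpoint of a revealed edge. A trial takes an untouched root $o\in C_k$ and reveals its edges. Its neighbours in the clusters of $S$ form generation $1$. For $r=1,\dots,R$ we reveal the edges at each node of generation $r$, and its new neighbours in its own cluster join generation $r+1$. The trial fails if a newly revealed edge leads to a touched node. All trials stop if a revealed degree exceeds $\log^2n$, which has probability $o(1)$. Until then, at most $n^{1-\eta/2}(\log n)^{O(1)}$ nodes are touched.

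Condition on the earlier trials. By Stirling's formula and \eqref{eq:X}, the root has exactly $X_l$ neighbours in $C_l$ for each $l\in S$, all untouched, with probability at least $n^{-1+\eta}(\log n)^{-O(1)}$. Given this, with probability $1-o(1)$ the root has at most $\eta\tau$ other neighbours, the trial does not fail, and the branches can be coupled with independent branching processes. In a branch in $C_l$, each node has Poisson$(a_l)$ children and Poisson$(d_l-a_l)$ neighbours in other clusters.

Set $x_o=1$, set $x_i=g_l^r$ for $i\in C_l$ in generation $r\le R$, and set $x_i=0$ elsewhere. Then
\[
x'Ax-\lambda\|x\|_\tau^2=\sum_vT_v-\lambda\hat s_o .
\]
Here $v$ runs over generation $1$, and $T_v$ is the sum of $2g_l^{2r-1}-\lambda\hat s_ig_l^{2r}$ over the nodes $i$ in generations $r\le R$ of the branch of $v$. In the branching process, \eqref{eq:g} and $(d_l-a_l)g_l^2\to0$ give
\[
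\E T_v=g_l\big(2-\lambda(s_l+1)g_l\big)\sum_{r=0}^{R-1}(a_lg_l^2)^r=g_l\big(1-(d_lg_l^2)^R+o(1)\big).
\]
The size of generation $r$ of a branch has $L^2$ norm $O(\zeta^{2r-2})$, and its sum of $\hat s_i$ has $L^2$ norm $O(\tau\zeta^{2r-2})$. Hence $\E T_v^2=O(\zeta^{-2})$. By Chebyshev's inequality and \eqref{eq:X}, with conditional probability $1-o(1)$,
\[
\sum_vT_v\ge(1-\eta)\sum_{l\in S}X_lg_l\ge(1-4\eta)\lambda\hat s_o .
\]
In that case $x'Ax\ge(1-4\eta)\lambda\|x\|_\tau^2$, and we call the trial a success.

Each trial succeeds with conditional probability at least $n^{-1+\eta}(\log n)^{-O(1)}$. So w.h.p.\ at least $K+1$ trials succeed. Their vectors have disjoint supports with no edges between them, so they span the required subspace. Taking $\eta$ small proves part ii). \qed

\section{Proof of Theorem \ref{thm:main}}

The population eigenvectors are approximate eigenvectors of $L_\tau$, even when the noise is as large as the gap.

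\begin{lem}\label{lem:resid}
Under the assumptions of Theorem \ref{thm:noise}, let $u=\md_\tau^{1/2}x$ be a unit eigenvector of $\ml_\tau$ with eigenvalue $\mu'\ge\mu$. Put $\hat u=D_\tau^{1/2}x$. Then $\E\|\hat u-u\|^2\to0$ and $\E\|(L_\tau-\mu')\hat u\|^2=o(\mu'^2)$.
\end{lem}

\begin{proof}
We have $\E(\sqrt{\hat s_i}-\sqrt{s_{(i)}})^2\le\E(\hat d_i-d_{(i)})^2/s_{(i)}\le1$. So $\E\|\hat u-u\|^2\le\|x\|^2\le1/s_K$.

Next, $\|(L_\tau-\mu')\hat u\|^2=\sum_ir_i^2/\hat s_i$, where
\[
r_i=\sum_j(A_\tau)_{ij}(x_j-\mu'x_i)=\sum_j(A_{ij}-P_{ij})(x_j-\mu'x_i).
\]
The event $\hat s_i<s_{(i)}/2$ is decreasing in $A$ and has probability at most $e^{-cs_K}$. On it we use $r_i^2/\hat s_i\le\sum_j(A_\tau)_{ij}(x_j-\mu'x_i)^2$, whose right side is increasing in $A$. By Harris's inequality, these terms have total expectation at most $4e^{-cs_K}$. This is $o(\mu^2)$ by \eqref{eq:musK}.

The remaining terms have total expectation at most
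\[
2\sum_{i,j}\frac{P_{ij}}{s_{(i)}}(x_j-\mu'x_i)^2\le12\sum_j\frac{d_{(j)}}{s_{(j)}}x_j^2 ,
\]
because $\sum_iP_{ij}/s_{(i)}\le\gamma_l/s_l+b/(b+\tau)\le2d_l/s_l$ for $j\in C_l$. For $l<K$,
\[
\frac{d_l}{s_l}\le\frac{\gamma_ld}{\gamma(d+\tau)}\lesssim\gamma_l\,\mu\,\frac d{\gamma^2}.
\]
By \eqref{eq:forms}, $\sum_l\gamma_l\sum_{j\in C_l}x_j^2\le x'P_\tau x=\mu'$. So the clusters $l<K$ contribute $O(\mu\mu'd/\gamma^2)=o(\mu'^2)$. Cluster $K$ contributes $O(d_K/s_K^2)$. By \eqref{eq:musK}, this is $O(\mu^2(d/\gamma^2+1/s_K))=o(\mu^2)$.
\end{proof}

\emph{Part i).} By Theorem \ref{thm:noise} with $\delta$ small, w.h.p.\ $\lambda_{K+1,\tau}\le(1-c)\mu$. For each $u$ as in Lemma \ref{lem:resid},
\[
\|(I-V_\tau V_\tau')\hat u\|\le\frac{\|(L_\tau-\mu')\hat u\|}{c\mu'}\to0\quad\text{in probability}.
\]
The same limit holds with $u$ in place of $\hat u$. Applying this to an orthonormal eigenbasis of the block vectors gives $\|V_\tau V_\tau'-\Pi\|_F\to0$ in probability. Now use Lemma \ref{lem:km}.

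\emph{Part ii).} By Theorem \ref{thm:noise}, w.h.p.\ $\lambda_{K,\tau}\ge\lambda_{K+1,\tau}\ge(1+c)\mu$. Taking $\mu'=\mu$ gives $\|V_\tau'\hat u\|\le\|(L_\tau-\mu)\hat u\|/(c\mu)\to0$ in probability. Hence $\|V_\tau'u\|\to0$, and Lemma \ref{lem:km} shows inconsistency.

\emph{Part iii).} We may assume that $\gamma^2/d$ is bounded. Choose $\lfloor\min\{n_{K-1},n_K\}/4\rfloor$ disjoint pairs in $C_{K-1}\times C_K$. Exchange the labels within each pair according to an independent fair coin.

Changing one coin switches the edge probability between $p_k$ and $q$ for at most $2n_k$ pairs of nodes, for $k=K-1,K$. The Hellinger affinity of these two Bernoulli laws is at least $1-(p_k-q)^2/p_k$. Also $n_k(p_k-q)^2/p_k\lesssim\gamma_k^2/d_k\le\gamma^2/d$. (Clusters with $p_k=q$ contribute nothing.) So the two laws of the graph have affinity bounded away from zero. Every rule therefore guesses each coin wrongly with probability at least some $c>0$.

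Suppose an estimator had uniformly vanishing error. Label its parts by majority vote among the nodes outside the pairs. It would then guess a vanishing expected fraction of the coins wrongly, a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:regimes}}

In i), $\sqrt\tau\mu\to\infty$ by Lemma \ref{lem:gap}, while $\nu_\epsilon^+\le\tau^{-1/2}$. In iv), $\tau$ is small, so $\nh=o(\mu)$. Moreover $\nt((1\pm\epsilon)\log n)\sim(1+\tau)^{-1/2}$ under the first hypothesis. Under the second it vanishes for small $\epsilon$.

In ii) and iii), $\nt=0$. The function $\phi$ is jointly subadditive and is nonincreasing in $m$. Hence $\sum_lx_l\le\Delta$ on $\Omega$, with equality at $x^*_l=\Delta n_lB_{1l}/d_1$. In iii), if $\tau=o(\gamma^2)$, then $z^2/\tau\to\infty$ and $\nh=o(\mu)$, in agreement with the claim. So in both parts we may assume $\tau\gg d_1$, and then $\mu\sim z/\tau$. We compare $\nh$ with $\lambda=\kappa\mu$ for a constant $\kappa>0$. Put $\zeta=\lambda\tau\sim\kappa z$.

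In iii), $\lambda>\beta$ and $g_l(\lambda)\sim1/\zeta$ for all $l$. The inequality $\nh\le\lambda$ follows from $\Delta\max_lg_l\le\lambda(\Delta+\tau)$, and it implies $\Delta\min_lg_l\le\lambda(\Delta+\tau)$. Both conditions read $\zeta^2(1/\tau+1/\Delta)\ge1+o(1)$.

In ii), let $G(t)=2/(t+\sqrt{t^2-4d_1})$ for $t\ge2\sqrt{d_1}$. Since $t=1/G+d_1G$, we have $\Delta G(t)\le t$ if and only if $t\ge\Lambda$. If $\zeta\ge\Lambda$, then $\lambda\ge\beta$ and $g_l(\lambda)\le G(\zeta)$, so $\nh\le\lambda$.

Conversely, let $\nh\le\lambda$, and put $t=\lambda s_1\sim\zeta$. Then $g_1=G(t)$ and $g_l\ge1/t\ge G(t)-4d_1/t^3$. Using $x^*$, together with $b=o(t^2)$ and $\Delta=o(\tau)$, we get
\[
(1-o(1))\Delta G(t)\le\Delta\big(G(t)-4b/t^3\big)\le\lambda(\Delta+\tau)\sim t .
\]
As $G$ is decreasing, $\Lambda\le(1+o(1))\zeta$.

In both parts, take $\kappa$ slightly below or slightly above $1$ and apply Theorem \ref{thm:main}. \qed

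\section{Proof of the results in Sections \ref{sec:sizes} and \ref{sec:data}}

Let $\min_kn_k\to\infty$ and $\tau_0\to\infty$. We claim that w.h.p., uniformly in $\tau\ge\tau_0$,
\begin{equation}\label{eq:unif}
\lambda_{K,\tau}\ge(1-o(1))\mu_{K,\tau}-C\varepsilon_\tau,\qquad
\|V_\tau V_\tau'-\Pi\|_F\le\frac{C\varepsilon_\tau}{\lambda_{K,\tau}}+o(1),
\end{equation}
the second bound holding whenever $\lambda_{K,\tau}>0$.

Let $Q=\mathrm{diag}(t_i)$ with $t_i=\sqrt{s_{(i)}/\hat s_i}$. At $\tau=\tau_0$, splitting on the event $\hat s_i<s_{(i)}/2$ gives
\[
\E(t_i-1)^2\lesssim1/s_{(i)}+s_{(i)}e^{-cs_{(i)}}\to0 .
\]
Each $|t_i-1|$ is nonincreasing in $\tau$. So, by Markov's inequality in each cluster, w.h.p.\ $\|Qx-x\|\le o(1)\|x\|$ for all block vectors $x$ and all $\tau\ge\tau_0$.

Hence $Q\ml_\tau Q$ has rank $K$ and $K$-th eigenvalue $(1+o(1))\mu_{K,\tau}$. The projection $\hat\Pi$ onto its range is within $o(1)$ of $\Pi$. By Lemma \ref{lem:crude}, $\|L_\tau-Q\ml_\tau Q\|\le C\varepsilon_\tau$. Weyl's inequality gives the first bound in \eqref{eq:unif}. The second follows from
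\[
(I-\hat\Pi)V_\tau\,\mathrm{diag}(\lambda_{1,\tau},\dots,\lambda_{K,\tau})=(I-\hat\Pi)(L_\tau-Q\ml_\tau Q)V_\tau .
\]

\begin{proof}[Proof of Theorem \ref{thm:sizes}]
Since $\mu\le1$, the hypothesis forces $\tau\to\infty$ and $\tau\mu\to\infty$. Lemma \ref{lem:gap} then gives $\min_kn_k\to\infty$. Apply \eqref{eq:unif} with $\tau_0=\tau$, and then Lemma \ref{lem:km}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:data}]
Let $\tau^*$ attain $S_n$. Since $\mu_{K,\tau}\le1$, we have $\tau^*\ge S_n^2$. By Lemma \ref{lem:gap}, $2\min_kn_k\ge\tau^*\mu_{K,\tau^*}\ge S_n^2$. Apply \eqref{eq:unif} with $\tau_0=S_n$. W.h.p.
\[
\sqrt{\hat\tau}\,\lambda_{K,\hat\tau}\ge\sqrt{\tau^*}\,\lambda_{K,\tau^*}\ge S_n/2 .
\]
As $\lambda_{K,\hat\tau}\le1$, this gives $\hat\tau\ge S_n^2/4\ge\tau_0$. So \eqref{eq:unif} applies at $\hat\tau$ and yields $\|V_{\hat\tau}V_{\hat\tau}'-\Pi\|_F\le2C/S_n+o(1)$. Lemma \ref{lem:km} gives consistency.

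For the last two claims, use Lemma \ref{lem:gap}. A grid point in $[2d_1,4d_1]$ gives $S_n\gtrsim z/\sqrt{d_1}$. In a balanced model, a grid point in $[d,2d]$ gives $S_n\gtrsim\gamma/\sqrt d$.
\end{proof}

\end{document}
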